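\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{Pr\'ekopa's Theorem and Unbiased Riemannian MANOVA Tests for Hermitian Covariance Matrices in Multiple Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests that compare several groups through the affine-invariant distances between their covariance matrices.
Although the cone of Hermitian positive definite matrices has negative curvature, we show that Pr\'ekopa's theorem holds there, with no correction term, for convex functions of the distances among any number of points.
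For complex normal samples, in every dimension and for any number of groups, the Type II error of any test built from such a function is therefore geodesically log-concave in the covariance matrices.
With a companion inequality for the means, this gives a necessary and sufficient condition for exact unbiasedness.
In particular, the covariance test of Fout \& Fosdick is strictly unbiased with monotone power in balanced designs, and in all designs after a unique rescaling.
Lastly, we show that this Pr\'ekopa theorem is false on the real cone.
Real normal samples are covered exactly after pairing observations, and the unpaired test is exactly unbiased in all sufficiently large balanced designs.
\end{abstract}

\section{Introduction}

Covariance matrices are often analyzed as points of a curved space.
The affine-invariant metric is a standard tool for diffusion tensors~\cite{pennec}, and it applies equally to the Hermitian matrices of spectral analysis and polarimetric radar, where the complex normal distribution is the usual model~\cite{goodman,conradsen}.
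Once each of several groups is summarized by a point of this space, a natural test of homogeneity adds up the distances between the points and rejects when the total is large.
Fout \& Fosdick~\cite{ff} proposed tests of this kind when extending the Fr\'echet analysis of variance~\cite{dm} to multiple metric spaces.
They studied the tests by simulation and left their theoretical justification open.

The most basic justification would be that such a test is unbiased, and that its power grows as the groups move apart.
For points of a Euclidean space, both facts follow from Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{prekopa}, or from the inequalities of Anderson and Mudholkar~\cite{anderson,mudholkar}.
On a manifold, the Pr\'ekopa--Leindler inequality acquires a distortion factor that is unfavorable under negative Ricci curvature~\cite{cms}, and geodesically log-concave functions need not have log-concave marginals.

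Our purpose is to show that on the Hermitian cone this obstacle disappears for the functions from which tests are built, namely convex functions of distances.
We prove a Pr\'ekopa theorem for such functions of any number of matrices (Theorem~\ref{thm:prekopa}).
We then determine the shape of the power function for a large class of tests of equal means and covariance matrices (Theorem~\ref{thm:power}), and characterize the unbiased members of the class (Theorem~\ref{thm:unbiased}).
These results need only that each sample be larger than the dimension.
Finally we turn to real matrices, where the Pr\'ekopa theorem fails (Theorem~\ref{thm:counter}) but two forms of exact unbiasedness remain (Corollary~\ref{cor:pair} and Theorem~\ref{thm:real}).

The analytic tool is borrowed from complex analysis.
It is Berndtsson's plurisubharmonic form of Pr\'ekopa's theorem~\cite{berndtsson}, extended to compact group actions by Deng, Zhang \& Zhou~\cite{dzz}, and used earlier in convex geometry by Cordero-Erausquelin~\cite{cordero}.
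We apply it after replacing each covariance matrix by a \emph{square} factor.
In those coordinates the distances and the negative Wishart log-density are all plurisubharmonic.

\section{Riemannian Tests for Several Groups}

We begin by reviewing the geometry and the tests, following the notation of~\cite{ff} where possible.
Let $\PP$ be the cone of $S\times S$ Hermitian positive definite matrices and let $\GG=GL_S(\C)$.
For $A,B\in\PP$, let $\ell(A,B)\in\R^S$ list the logarithms of the eigenvalues of $A^{-1}B$ in decreasing order.
The affine-invariant (AIRM) distance is
\begin{equation}
d(A,B)=\|\ell(A,B)\|_2 .
\end{equation}
It makes $\PP$ a Hadamard manifold whose geodesics are the curves $t\mapsto ae^{tH}a^*$, with $a\in\GG$ and $H$ Hermitian~\cite{bhatia}.
The Riemannian volume $v$ is invariant under the maps $A\mapsto aAa^*$.
By uniqueness of invariant measures, $v$ is a constant multiple of the image of the Haar measure $|\det g|^{-2S}dg$ under $g\mapsto gg^*$.
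A geodesic of a product space is a tuple of geodesics, and a function $u\ge0$ is \emph{geodesically log-concave} if $u(x_t)\ge u(x_0)^{1-t}u(x_1)^t$ for every geodesic $x_t$ and $0<t<1$.

Consider $J\ge2$ groups of sizes $n_j>S$, with proportions $\gamma_j=n_j/\sum_kn_k$.
Until Section~\ref{sec:real}, the observations $X_{ji}$ are independent circular complex normal vectors in $\C^S$ with mean $\mu_j$ and covariance matrix $\Sigma_j\in\PP$.
Write $\bar X_j$ for the sample mean and $\widehat\Sigma_j=n_j^{-1}\sum_i(X_{ji}-\bar X_j)(X_{ji}-\bar X_j)^*$.
The null hypothesis of~\cite{ff} is
\begin{equation}
\text{H}_0:\quad \mu_1=\ldots=\mu_J,\quad \Sigma_1=\ldots=\Sigma_J ,
\end{equation}
and the AIRM statistics proposed there are
\begin{equation}
R_\Sigma=\sum_{j<k}\gamma_j\gamma_k\,d(\widehat\Sigma_j,\widehat\Sigma_k),
\qquad
R_\mu=d(\widehat\Sigma_p,\widehat\Sigma_g).
\end{equation}
Here $\widehat\Sigma_g=\sum_j\gamma_j\widehat\Sigma_j$, and $\widehat\Sigma_p$ is the covariance matrix of the pooled sample.
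Fout \& Fosdick apply these statistics to Fr\'echet covariance matrices and calibrate them by permutation.
We apply them to ordinary covariance matrices in the normal model, where their null laws contain no unknown parameters.
A test of size $\alpha$ is \emph{unbiased} if its power is never below $\alpha$.

Most earlier finite-sample results concern real data and fall into three groups.
For $S=1$, many tests of equal variances are unbiased~\cite{pitman,cs}.
For $J=2$, one-sided tests have monotone power~\cite{adg}, and the modified likelihood ratio test and some relatives are unbiased and have monotonicity properties~\cite{sn,dgg,skc}.
For general $J$ and $S$, Perlman~\cite{perlman} proved unbiasedness of likelihood ratio tests.
We know of no such result for other omnibus tests when $J\ge3$ and $S\ge2$, and of no general monotonicity result in that range even for the likelihood ratio.
There is also no uniformly most powerful unbiased test for two covariance matrices when $S\ge2$~\cite{exact}, which makes results for whole classes of tests desirable.

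The closest probabilistic result is the (B)-theorem~\cite{cfm}, recently extended in~\cite{mnt}.
It says that the centered Gaussian measure of a symmetric convex set is geodesically log-concave in the covariance matrix.
It does not apply here, because our acceptance regions are not convex as sets of data.

\section{Pluriconvex Functions}

Geodesic convexity alone is too weak for a Pr\'ekopa theorem.
When $S=2$, the matrices of determinant one form a hyperbolic $3$-space.
Take a half-space there, which is a convex set, and let $u(x)$ be the volume of its intersection with the unit ball around $x$.
For $x$ at depth between $0$ and $1$ in the half-space, $u$ increases strictly with the depth.
Along a geodesic tangent to a surface of constant positive depth, the depth has a strict minimum.
So $u$ has a strict local minimum on that geodesic and is not log-concave.

We therefore consider a smaller class.
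A \emph{convex distance function} on $\PP^N$ is a function
\begin{equation}
\Psi(A_1,\ldots,A_N)=V\big((\ell(A_j,A_k))_{j<k}\big),
\end{equation}
where $V$ is finite, convex, and unchanged by permuting the $S$ coordinates within any one block.
Examples include every nondecreasing convex function of the distances $d(A_j,A_k)$.
The Thompson distance $\|\ell(A,B)\|_\infty$, and the functions $\tr(A^{-1}B)$ and $\pm\log\det(A^{-1}B)$, are also of this form.

To accommodate means, we enlarge this class.
Call a continuous real function $\Psi$ on $\PP^N\times\C^r$ \emph{pluriconvex} if
\begin{equation}
(g_1,\ldots,g_N,z)\longmapsto\Psi(g_1g_1^*,\ldots,g_Ng_N^*,z)
\end{equation}
is plurisubharmonic (psh) on $\GG^N\times\C^r$, where $r=0$ is allowed.
Appendix~\ref{app:psh} recalls what we need about psh functions.
A mean $z\in\C^S$ and a covariance matrix $A$ can also be stored in one matrix, as in Calvo \& Oller~\cite{co}:
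\begin{equation}
M(A,z)=\begin{pmatrix}A+zz^*&z\\ z^*&1\end{pmatrix}.
\end{equation}
This is the non-centered covariance matrix of the data with a constant coordinate appended.

\section{Properties of Pluriconvex Functions}

We first collect examples.
Parts (a) and (e) below are forms of a known correspondence between invariant psh functions and convex functions; see Azad \& Loeb~\cite{al}.

\begin{lemma}\label{lem:examples}
Let $A_j\in\PP$ and $z_j\in\C^S$.
\begin{enumerate}
\item[(a)] Every convex distance function is pluriconvex.
\item[(b)] So are $\pm\log\det A_j$, $(z_j-z_k)^*A_j^{-1}(z_j-z_k)$ and $\log\det(\sum_j\gamma_jA_j+\sum_iy_iy_i^*)$, where the $y_i$ are linear combinations of the $z_j$.
\item[(c)] A nondecreasing convex function of finitely many pluriconvex functions is pluriconvex.
\item[(d)] A pluriconvex function of the matrices $M(A_j,z_j)$ is pluriconvex in the $A_j$ and $z_j$.
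\item[(e)] A pluriconvex function is geodesically convex in its matrix arguments.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:examples}]
(a) If $A=gg^*$ and $B=hh^*$, the eigenvalues of $A^{-1}B$ are the squared singular values of $g^{-1}h$.
Hence
\begin{equation}
L_i:=\ell_1(A,B)+\cdots+\ell_i(A,B)=2\log\|\wedge^i(g^{-1}h)\|_{op}
\end{equation}
is psh in $(g,h)$, and $L_S=2\log|\det(g^{-1}h)|$ is pluriharmonic.
For $w_1\ge\cdots\ge w_S$ it follows that
\begin{equation}
\langle w,\ell(A,B)\rangle=\sum_{i<S}(w_i-w_{i+1})L_i+w_SL_S
\end{equation}
is psh.
Now $V$ is the supremum of its affine minorants, and this family is closed under permutations within blocks.
The arguments of $V$ are ordered, so by the rearrangement inequality we may keep only the minorants whose slopes are ordered within each block.
Thus $\Psi$ lifts to a continuous supremum of psh functions, which is psh.

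(b) With $A_j=g_jg_j^*$, the first function is $\pm2\log|\det g_j|$ and the second is $|g_j^{-1}(z_j-z_k)|^2$.
By the Cauchy--Binet formula, the third is the logarithm of the squared norm of the vector of maximal minors of $[\sqrt{\gamma_1}g_1,\ldots,\sqrt{\gamma_J}g_J,y_1,y_2,\ldots]$.

(c) This is a standard property of psh functions.

(d) We have $M(gg^*,z)=\tilde g\tilde g^*$ with $\tilde g=\left(\begin{smallmatrix}g&z\\0&1\end{smallmatrix}\right)$, which is holomorphic in $(g,z)$.

(e) Given a geodesic $A_j(t)=a_je^{tH_j}a_j^*$, put
\begin{equation}\label{eq:lift}
a_j(\zeta)=a_je^{\zeta H_j/2},\quad\zeta\in\C,\qquad\text{so that}\qquad a_j(\zeta)a_j(\zeta)^*=A_j(\re\zeta).
\end{equation}
Then $\Psi(\bm A(\re\zeta),z)$ is subharmonic in $\zeta$ and depends only on $\re\zeta$, so it is convex.
\end{proof}

The main geometric result allows any number of matrices to be integrated out, with any pattern of interactions among them.

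\begin{theorem}[Pr\'ekopa's theorem on the Hermitian cone]\label{thm:prekopa}
Let $\Psi,T_1,\ldots,T_q$ be pluriconvex on $\PP^J\times\PP^N$, for instance convex distance functions.
Suppose that
\begin{equation}
u(\bm A,\bm c)=\int_{\PP^N}e^{-\Psi(\bm A,\bm B)}\prod_{i=1}^q\one\{T_i(\bm A,\bm B)\le c_i\}\;dv(B_1)\cdots dv(B_N)
\end{equation}
is finite everywhere.
Then $u$ is geodesically log-concave on $\PP^J\times\R^q$.
\end{theorem}

The proof is in Appendix~\ref{app:prekopa}.
The familiar Euclidean consequences carry over.

\begin{corollary}\label{cor:geometry}
Let $V_1,V_2$ be finite convex functions on $\R^S$, invariant under permutations.
\begin{enumerate}
\item[(a)] The volume of an intersection of finitely many balls in $\PP$ is geodesically log-concave, jointly in the centers and radii.
\item[(b)] If the convolution $\int e^{-V_1(\ell(I,B))-V_2(\ell(B,A))}dv(B)$ is finite for all $A$, then it equals $e^{-V_3(\ell(I,A))}$ for a convex permutation-invariant $V_3$.
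\item[(c)] Let $B_1,\ldots,B_J$ be independent random objects in $\PP$, where $B_j$ has $v$-density proportional to $e^{-V_1(\ell(A_j,\cdot))}$.
Let $T$ be a convex distance function that is symmetric in its $J$ arguments.
Then $P(T(\bm B)\le c)$ is largest when $A_1=\ldots=A_J$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:geometry}]
For (a), take $\Psi=0$ and $T_j=d(A_j,B)$.
For (b), the convolution is invariant under unitary conjugation, and $x\mapsto\diag(e^{x_1},\ldots,e^{x_S})$ sends lines to geodesics.

In (c), the normalizing constant does not depend on $A_j$, so the probability $u(\bm A)$ is geodesically log-concave.
It is upper semicontinuous by Fatou's lemma, since $B_j=A_j^{1/2}W_jA_j^{1/2}$ with $W_j$ of fixed law.
A nonempty superlevel set of $u$ is thus closed, convex and invariant under relabeling.
Its unique point nearest to $(I,\ldots,I)$ is fixed by relabeling, so it has equal components.
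Finally, $u$ takes the same value at all points with equal components, by affine invariance.
\end{proof}

\section{Power of Tests for Equal Means and Covariance Matrices}

We now consider tests that accept when $T(\widehat\Sigma_1,\ldots,\widehat\Sigma_J,\bar X_1,\ldots,\bar X_J)\le c$, under one assumption.
\begin{enumerate}
\item[A.1] The function $T$ is pluriconvex on $\PP^J\times(\C^S)^J$.
It is also affine invariant, meaning that for $a\in\GG$ and $b\in\C^S$ it is unchanged when every $(A_j,z_j)$ is replaced by $(aA_ja^*,az_j+b)$.
\end{enumerate}
Write $\beta(\bm\mu,\bm\Sigma)$ for the probability of acceptance.
By invariance, $\beta$ is constant on H$_0$.
We denote this constant by $1-\alpha$ and assume $0<\alpha<1$.

\subsection{Statistics Covered}

By Lemma~\ref{lem:examples}, Assumption A.1 holds for $R_\Sigma$ and for
\begin{equation}
R_{\mu,\Sigma}=\sum_{j<k}\gamma_j\gamma_k\,d\big(M(\widehat\Sigma_j,\bar X_j),M(\widehat\Sigma_k,\bar X_k)\big),
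\end{equation}
which compares means and covariance matrices at once.
It also holds for the following statistics:
\begin{enumerate}
\item the largest and smallest root statistic $\max_{j<k}\|\ell(\widehat\Sigma_j,\widehat\Sigma_k)\|_\infty$;
\item Box's $M$ statistic, and the likelihood ratio statistic $\log\det\widehat\Sigma_p-\sum_j\gamma_j\log\det\widehat\Sigma_j$ for H$_0$;
\item the mean statistic $\sum_{j\ne k}\gamma_j\gamma_k(\bar X_j-\bar X_k)^*\widehat\Sigma_j^{-1}(\bar X_j-\bar X_k)$.
\end{enumerate}
The class is closed under maxima, so it contains all Bonferroni combinations of these tests.

\subsection{Shape of the Power Function}

\begin{theorem}[Log-concavity and monotonicity]\label{thm:power}
Under Assumption A.1, the following hold for all $J$, $S$ and $n_j>S$.
\begin{enumerate}
\item[(a)] The function $\bm\Sigma\mapsto\beta(\bm 0,\bm\Sigma)$ is geodesically log-concave on $\PP^J$.
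\item[(b)] For all $\bm\mu$ and $\bm\Sigma$, the function $t\mapsto\beta(t\bm\mu,\bm\Sigma)$ is nonincreasing on $[0,\infty)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:power}.
The matrices $\Sigma_j$ need not commute in (a), and they need not be equal in (b).
Part (b) is not a case of Anderson's inequality, because the acceptance region need not be convex in the sample means.

\subsection{Unbiasedness}

Theorem~\ref{thm:power} reduces unbiasedness to a few scalar equations.
Let $P_0$ and $E_0$ refer to the model in which every $\mu_j=0$ and every $\Sigma_j=I$.

\begin{theorem}[Unbiasedness]\label{thm:unbiased}
Under Assumption A.1, the test is unbiased for H$_0$ if and only if
\begin{equation}\label{eq:criterion}
E_0\big[\tr\widehat\Sigma_j+|\bar X_j|^2\;\big|\;T\le c\big]=S,\qquad j\in\{1,\ldots,J\}.
\end{equation}
This condition holds whenever $n_1=\ldots=n_J$ and $T$ is symmetric in the groups.
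When it holds and $\bm\Sigma(t)$ is a geodesic with $\Sigma_1(0)=\ldots=\Sigma_J(0)$, the function $\beta(\bm 0,\bm\Sigma(t))$ is nonincreasing for $t\ge0$, and
\begin{equation}\label{eq:decay}
\frac{\beta(\bm 0,\bm\Sigma(t))}{1-\alpha}\le\left(\frac{\beta(\bm 0,\bm\Sigma(1))}{1-\alpha}\right)^t,\qquad t\ge1 .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:unbiased}]
The model is an exponential family, so $\beta$ is positive and real analytic.
Both $P_0$ and $T$ are invariant under a common unitary transformation of the data.
Hence there are real numbers $\kappa_j$ with
\begin{equation}
E_0\big[\one\{T\le c\}(\widehat\Sigma_j+\bar X_j\bar X_j^*-I)\big]=\kappa_jI ,
\end{equation}
and \eqref{eq:criterion} says that all $\kappa_j$ vanish.
Along $\Sigma_j(t)=e^{tH_j}$, the score at $t=0$ is $\sum_jn_j\tr[H_j(\widehat\Sigma_j+\bar X_j\bar X_j^*-I)]$.
Therefore
\begin{equation}\label{eq:score}
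\frac{d}{dt}\beta(\bm 0,\bm\Sigma(t))\Big|_{t=0}=\sum_jn_j\kappa_j\tr H_j .
\end{equation}

If the test is unbiased, then \eqref{eq:score} vanishes for all $H_j$, so every $\kappa_j=0$.
Conversely, suppose every $\kappa_j=0$.
By Theorem~\ref{thm:power}(a), $\log\beta(\bm 0,\bm\Sigma(t))$ is concave with derivative zero at $0$.
It is therefore nonincreasing for $t\ge0$ and satisfies \eqref{eq:decay}.
Affine invariance extends this to geodesics starting from any common matrix.
Taking $H_j=\log\Sigma_j$ and using Theorem~\ref{thm:power}(b) gives
\begin{equation}
\beta(\bm\mu,\bm\Sigma)\le\beta(\bm 0,\bm\Sigma)\le1-\alpha .
\end{equation}

Finally, the choice $H_j=I$ for all $j$ stays within H$_0$, so $\sum_jn_j\kappa_j=0$.
In the balanced symmetric case the $\kappa_j$ are equal, and so they vanish.
\end{proof}

\begin{corollary}\label{cor:balanced}
Suppose $n_1=\ldots=n_J>S$.
At every level $\alpha$, the power of the $R_\Sigma$ test exceeds $\alpha$ whenever the $\Sigma_j$ are not all equal, and the power of the $R_{\mu,\Sigma}$ test exceeds $\alpha$ whenever H$_0$ is false.
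When the means are equal, both powers increase strictly along every geodesic $\bm\Sigma(t)$, $t\ge0$, that starts in H$_0$ and leaves it.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:balanced}]
In the notation of the proof of Lemma~\ref{lem:examples}(d), the upper blocks of $\tilde g_j^{-1}\tilde g_k$ are $g_j^{-1}g_k$ and $g_j^{-1}(z_k-z_j)$.
Thus acceptance by either test bounds all the distances $d(\widehat\Sigma_j,\widehat\Sigma_k)$.
Acceptance by $R_{\mu,\Sigma}$ also bounds $(\bar X_j-\bar X_k)^*\widehat\Sigma_j^{-1}(\bar X_j-\bar X_k)$.

Along the geodesic, some $d(\Sigma_j(t),\Sigma_k(t))$ tends to infinity by convexity, while the law of $d(\widehat\Sigma_j,\Sigma_j(t))$ does not depend on $t$.
Hence $\beta(\bm 0,\bm\Sigma(t))\to0$.
Likewise $\beta(t\bm\mu,\bm\Sigma)\to0$ for $R_{\mu,\Sigma}$ when the $\mu_j$ are not all equal.
A positive, nonincreasing, real analytic function that tends to zero is strictly decreasing.
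\end{proof}

The pooled statistic $R_\mu$ cannot be added to this list.
Take $J=S=2$ and $n_1=n_2=m+1$, with equal means, $\Sigma_1=\diag(1+\delta,1-\delta)$ and $\Sigma_2=\diag(1-\delta,1+\delta)$.
The test accepts when $D^*\widehat\Sigma_g^{-1}D\le\epsilon$, where $D=\bar X_1-\bar X_2$ is independent of $\widehat\Sigma_g$ and has a law free of $\delta$.
As $\epsilon\to0$, the acceptance probability is asymptotic to a constant times $\epsilon^2E\det\widehat\Sigma_g$.
This expectation is proportional to $4m^2-2m(1-\delta^2)$, which increases with $|\delta|$.
So the $R_\mu$ test is biased at levels close to one.

\subsection{Unequal Group Sizes}

In an unbalanced design, \eqref{eq:criterion} need not hold for $R_\Sigma$.
One scalar per group repairs this against all alternatives at once.

\begin{corollary}\label{cor:unbalanced}
For any $n_j>S$ and $0<\alpha<1$, there are a unique $c>0$ and a unique $\bm\tau\in\R^J$ with $\sum_j\tau_j=0$ such that the test accepting when
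\begin{equation}\label{eq:corrected}
\sum_{j<k}\gamma_j\gamma_k\,d(e^{\tau_j}\widehat\Sigma_j,e^{\tau_k}\widehat\Sigma_k)\le c
\end{equation}
has size $\alpha$ and is unbiased.
This test has all the properties stated for $R_\Sigma$ in Corollary~\ref{cor:balanced}.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:unbalanced}]
Let $b(\bm\tau,c)$ be the $P_0$-probability of \eqref{eq:corrected}.
By convexity, $R_\Sigma$ increases strictly from $0$ to $\infty$ along almost every geodesic ray from $(I,\ldots,I)$.
Since the $\widehat\Sigma_j$ have positive densities, $b$ is continuous, and strictly increasing in $c\ge0$.
Also $b\to0$ as $|\bm\tau|\to\infty$, uniformly for bounded $c$.
Hence $\max_{\bm\tau}b(\bm\tau,c)$ is continuous and increases strictly from $0$ to $1$.
Choose $c$ so that this maximum is $1-\alpha$, and let $\bm\tau$ attain it.

Under $\Sigma_j=e^{t_j}I$ with $\sum_jt_j=0$, the test \eqref{eq:corrected} accepts with probability $b(\bm\tau+\bm t,c)$.
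This is maximal at $\bm t=\bm 0$.
Together with $\sum_jn_j\kappa_j=0$, equation \eqref{eq:score} then gives $\kappa_j=0$ for all $j$.
So Theorem~\ref{thm:unbiased} and the proof of Corollary~\ref{cor:balanced} apply.
Conversely, for any unbiased choice of size $\alpha$, the vector $\bm\tau$ must maximize $b(\cdot,c)$ with value $1-\alpha$.
This determines $c$, and strict unbiasedness rules out a second maximizer.
\end{proof}

\section{Real-Valued Observations}\label{sec:real}

Suppose now that the $X_{ji}$ are real normal vectors with mean $\mu_j$ and covariance matrix $\Sigma_j$.

\subsection{Exact Tests by Pairing}

The vectors $Y_{ji}=X_{j,2i-1}+\ii X_{j,2i}$ are independent and circular complex normal, with mean $(1+\ii)\mu_j$ and covariance matrix $2\Sigma_j$.
Moreover, geodesics of the real cone are geodesics of $\PP$.
This proves the following.

\begin{corollary}\label{cor:pair}
If each $n_j$ is even and exceeds $2S$, then Theorems~\ref{thm:power} and~\ref{thm:unbiased} and Corollaries~\ref{cor:balanced} and~\ref{cor:unbalanced} hold for real normal data, with the statistics computed from the $Y_{ji}$.
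\end{corollary}

Pairing has a cost.
The imaginary part of each paired covariance matrix contributes $S(S-1)/2$ coordinates of mean zero noise, and the outcome depends on which observations are paired.
It is therefore natural to ask whether Theorem~\ref{thm:prekopa} holds on the real cone itself.

\subsection{Failure of Pr\'ekopa's Theorem}

\begin{theorem}[Real counterexample]\label{thm:counter}
Theorem~\ref{thm:prekopa} is false on the cone of real $2\times2$ positive definite matrices with its Riemannian volume, even when $N=1$, $\Psi=0$ and the $T_i$ are convex distance functions.
\end{theorem}

The example, given in Appendix~\ref{app:counter}, intersects a hyperbolic disc with an oval having two foci.

\subsection{The Unpaired Test}

The unpaired statistic still has the following guarantee.
The conclusion has no error term, and the threshold $n_0$ does not depend on the alternative.

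\begin{theorem}[Real unbiasedness]\label{thm:real}
For all $S$, $J$ and $0<\alpha<1$, there is an $n_0$ such that, for real normal data with $n_1=\ldots=n_J\ge n_0$, the size $\alpha$ test based on $R_\Sigma$ has power greater than $\alpha$ whenever the $\Sigma_j$ are not all equal.
\end{theorem}

The proof is in Appendix~\ref{app:real}.
It does not give a value for $n_0$.

\section{Conclusions}

On the Hermitian cone, convex functions of distances obey Pr\'ekopa's theorem just as they do in Euclidean space.
This gives an exact power theory for Riemannian MANOVA tests in the complex normal model, for any number of groups.
Their Type II error is log-concave along geodesics when the means agree, it decreases as the means separate, and unbiasedness comes down to the equations \eqref{eq:criterion}.
The same theory covers the likelihood ratio and extreme root tests, and all Bonferroni combinations of these.

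We have not settled whether the unpaired real test is unbiased at every sample size when $J\ge3$.
Theorem~\ref{thm:counter} shows that no real Pr\'ekopa theorem of the same generality can decide this, although one that uses the particular form of the Wishart density might.
Our results also do not cover permutation calibration, or the Fr\'echet covariance matrices of arbitrary random objects, whose sampling laws are not Wishart.

\appendix

\section{Plurisubharmonic Functions}\label{app:psh}

A function from an open subset of $\C^n$ to $[-\infty,\infty)$ is \emph{plurisubharmonic} if it is upper semicontinuous and subharmonic on every complex line.
It is \emph{pluriharmonic} if its negative is psh as well.
We use the following standard facts~\cite{hormander}.
\begin{enumerate}
\item Plurisubharmonicity is preserved by holomorphic substitutions and by nondecreasing convex functions of finitely many arguments.
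It is preserved by suprema when the supremum is continuous.
\item If $F$ is holomorphic with values in a normed space, then $\log\|F\|$ is psh.
If $F$ is scalar and has no zeros, then $\log|F|$ is pluriharmonic.
\item A finite subharmonic function on $\C$ that depends only on $\re\zeta$ is convex.
\item The complement in $\C^n$ of the zero set of a nonzero polynomial is a pseudoconvex domain.
\end{enumerate}

The one deep result we need is the Ohsawa--Takegoshi extension theorem with its sharp constant, due to B{\l}ocki~\cite{blocki} and Guan \& Zhou~\cite{gz}.
The following is the product case of~\cite[Theorem 3.1]{bl}, with Lebesgue measure throughout.

\begin{quote}
Let $Y\subset\C^n$ be a pseudoconvex domain, let $\Delta\subset\C$ be an open disc with center $\zeta_0$ and area $|\Delta|$, and let $\phi$ be psh on $\Delta\times Y$.
If $f$ is holomorphic on $Y$ and the right side below is finite, then there is a holomorphic $F$ on $\Delta\times Y$ with $F(\zeta_0,\cdot)=f$ and
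\begin{equation}\label{eq:ot}
\frac1{|\Delta|}\int_{\Delta\times Y}|F|^2e^{-\phi}\le\int_Y|f|^2e^{-\phi(\zeta_0,\cdot)} .
\end{equation}
\end{quote}

The next lemma is a case of the theorem of Berndtsson and Deng, Zhang \& Zhou~\cite{berndtsson,dzz}.
We include the short derivation from \eqref{eq:ot}, which follows an argument of~\cite{gz}.
Let $Y=\GG^N\times\C^r$, and let the compact group $K=U(S)^N\times U(1)$ act on $Y$ by
\begin{equation}
(g_1,\ldots,g_N,z)\longmapsto(g_1k_1,\ldots,g_Nk_N,e^{\ii\theta}z).
\end{equation}
This action preserves Lebesgue measure.

\begin{lemma}\label{lem:marginal}
Let $\phi$ be psh on $\C\times Y$ and $K$-invariant in its second argument.
Suppose that $u(\zeta)=\int_Ye^{-\phi(\zeta,y)}dy$ is finite and depends only on $\re\zeta$.
Then $\log u$ is concave on $\R$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:marginal}]
First, every $K$-invariant holomorphic function $f$ on $Y$ is constant.
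Invariance under $U(1)$ removes all nonconstant terms from its Taylor series in $z$.
The entire function $(Q_1,\ldots,Q_N)\mapsto f(e^{Q_1},\ldots,e^{Q_N},0)$ is constant on tuples of skew-Hermitian matrices.
These tuples are a real form of the whole space, so the function is constant everywhere, and the exponential maps onto $\GG$.

The function $u$ is positive, and it is lower semicontinuous by Fatou's lemma.
It is therefore bounded away from zero on any disc $\Delta$.
Let $\zeta_0$ be the center of $\Delta$, apply \eqref{eq:ot} with $f=1$, and average the extension $F$ over $K$.
By the Cauchy--Schwarz inequality and the invariance of $\phi$, averaging does not increase the left side of \eqref{eq:ot}.
By the first paragraph, the average is a holomorphic function $h(\zeta)$ of $\zeta$ alone, with $h(\zeta_0)=1$.
Thus $|\Delta|^{-1}\int_\Delta|h|^2u\le u(\zeta_0)$, and in particular $h\in L^2(\Delta)$.
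Jensen's inequality and the subharmonicity of $\log|h|^2$ give
\begin{equation}
\log u(\zeta_0)\ge\frac1{|\Delta|}\int_\Delta\log|h|^2+\frac1{|\Delta|}\int_\Delta\log u\ge\frac1{|\Delta|}\int_\Delta\log u .
\end{equation}
So $-\log u$ is subharmonic.
It depends only on $\re\zeta$, so it is convex.
\end{proof}

\section{Proof of Pr\'ekopa's Theorem (Theorem \ref{thm:prekopa})}\label{app:prekopa}

\begin{proof}[Proof of Theorem \ref{thm:prekopa}]
Let $(\bm A(t),\bm c(t))$ be a geodesic, so that each $c_i(t)$ is affine in $t$.
For $\lambda,\epsilon>0$ define
\begin{equation}
\Psi_{\lambda,\epsilon}(t,\bm B)=\Psi(\bm A(t),\bm B)+\lambda\sum_{i=1}^q\big(T_i(\bm A(t),\bm B)-c_i(t)\big)_++\epsilon\sum_{k=1}^Nd^2(I,B_k),
\end{equation}
and let $u_{\lambda,\epsilon}(t)$ be the integral of $e^{-\Psi_{\lambda,\epsilon}(t,\cdot)}$ over $\PP^N$.
By Lemma~\ref{lem:examples}(e), $\Psi(\bm A(t),\cdot)$ is bounded below by an affine function of the distance from $(I,\ldots,I)$.
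Volumes of balls grow at most exponentially, so $u_{\lambda,\epsilon}(t)$ is finite.

On $\C\times\GG^N$ put
\begin{equation}
\phi(\zeta,\bm g)=\Psi_{\lambda,\epsilon}(\re\zeta,g_1g_1^*,\ldots,g_Ng_N^*)+2S\sum_k\log|\det g_k| .
\end{equation}
By \eqref{eq:lift}, $A_j(\re\zeta)=a_j(\zeta)a_j(\zeta)^*$ with $a_j$ holomorphic, and $c_i(\re\zeta)$ is harmonic.
Hence $\phi$ is psh.
It is invariant under right multiplication of each $g_k$ by a unitary matrix.
By the description of $v$ in terms of Haar measure, $\int e^{-\phi(\zeta,\bm g)}d\bm g$ is a constant multiple of $u_{\lambda,\epsilon}(\re\zeta)$.
Lemma~\ref{lem:marginal} shows that $u_{\lambda,\epsilon}$ is log-concave.

Let $\lambda\to\infty$, using dominated convergence, and then let $\epsilon\downarrow0$, using monotone convergence.
The limit is $u(\bm A(t),\bm c(t))$, and finite pointwise limits preserve log-concavity.
\end{proof}

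\section{Proof of Log-Concavity and Monotonicity (Theorem \ref{thm:power})}\label{app:power}

\begin{proof}[Proof of Theorem \ref{thm:power}]
When $\mu_j=0$ and $\Sigma_j=I$, the statistics $\bar X_j$ and $\widehat\Sigma_j$ are independent, and $\widehat\Sigma_j$ has $v$-density proportional to $(\det A)^{n_j-1}e^{-n_j\tr A}$~\cite{goodman}.
On $Y=\GG^J\times(\C^S)^J$, consider the probability density $e^{-\phi_0}$ with
\begin{equation}
\phi_0(\bm g,\bm z)=\sum_j\Big\{n_j\|g_j\|_F^2+n_j|z_j|^2-2(n_j-1-S)\log|\det g_j|\Big\}+\text{constant}.
\end{equation}
Because each $g_j$ is square and invertible, the determinant terms are pluriharmonic.
So $\phi_0$ is psh, and it is $K$-invariant.
If $(\bm g,\bm z)$ has this density and $a_j$ is any matrix with $a_ja_j^*=\Sigma_j$, then
\begin{equation}\label{eq:rep}
\big((a_jg_j)(a_jg_j)^*,\ \mu_j+a_jz_j\big)_{j\le J}
\end{equation}
has the law of $(\widehat\Sigma_j,\bar X_j)_{j\le J}$ under $(\bm\mu,\bm\Sigma)$.

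For $\lambda>0$, let $\beta_\lambda(\bm\mu,\bm\Sigma)=E\,e^{-\lambda(T-c)_+}$.
This is positive and continuous, and it decreases to $\beta$ as $\lambda\to\infty$.
It suffices to prove both claims for $\beta_\lambda$.
Note that Assumption A.1, with $a=e^{\ii\theta}I$ and $b=0$, gives
\begin{equation}\label{eq:phase}
T(\bm A,e^{\ii\theta}\bm z)=T(\bm A,\bm z).
\end{equation}

(a) Lift a geodesic $\bm\Sigma(t)$ to holomorphic factors $a_j(\zeta)$ as in \eqref{eq:lift}.
Let $T_\zeta(\bm g,\bm z)$ be the value of $T$ at \eqref{eq:rep} with $a_j=a_j(\zeta)$ and $\mu_j=0$.
Then $\phi=\phi_0+\lambda(T_\zeta-c)_+$ is psh in $(\zeta,\bm g,\bm z)$, and it is $K$-invariant by \eqref{eq:phase}.
Its marginal is $\int_Ye^{-\phi}=\beta_\lambda(\bm 0,\bm\Sigma(\re\zeta))$.
Lemma~\ref{lem:marginal} now gives the claim.

(b) Fix $\bm\mu$, $\bm\Sigma$ and the factors $a_j$.
For $w\in\C$, let $T^w(\bm g,\bm z)$ be the value of $T$ at \eqref{eq:rep} with $\mu_j$ replaced by $w\mu_j$.
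This function is psh in $(\bm g,\bm z,w)$.
By \eqref{eq:phase}, it is unchanged when $\bm z$ and $w$ are multiplied by the same phase.
In particular $f(w)=\beta_\lambda(w\bm\mu,\bm\Sigma)$ depends only on $|w|$.

We now treat $w$ as one more variable of integration, so that $Y$ becomes $\GG^J\times\C^{SJ+1}$.
For $0<\epsilon<1<L$, the function
\begin{equation}
\phi=\phi_0+\lambda(T^w-c)_++(2-\epsilon)\log|w|+L(\log|w|-\re\zeta)_+
\end{equation}
is psh and $K$-invariant.
With $s=\re\zeta$ and $|w|=e^x$, its marginal is
\begin{equation}
2\pi\int_\R e^{\epsilon x-L(x-s)_+}f(e^x)\,dx<\infty .
\end{equation}
By Lemma~\ref{lem:marginal} this is log-concave in $s$.
Letting $L\to\infty$, so is
\begin{equation}
N_\epsilon(s)=\int_{-\infty}^se^{\epsilon x}f(e^x)\,dx .
\end{equation}
Hence
\begin{equation}
\frac{N_\epsilon'(s)}{\epsilon N_\epsilon(s)}=\frac{e^{\epsilon s}f(e^s)}{\epsilon N_\epsilon(s)}
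\end{equation}
is nonincreasing in $s$.
Since $f$ is bounded and continuous, $\epsilon N_\epsilon(s)\to f(0)>0$ for each $s$ as $\epsilon\downarrow0$.
Therefore $f(e^s)$ is nonincreasing in $s$, and by continuity $f$ is nonincreasing on $[0,\infty)$.
\end{proof}

Part (b) is closely related to Guan's concavity theorem for minimal $L^2$ integrals~\cite{guan}.

\section{Proof of the Real Counterexample (Theorem \ref{thm:counter})}\label{app:counter}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Write a real positive definite $2\times2$ matrix as
\begin{equation}
B(\tau,x,y)=\frac{e^\tau}{y}\begin{pmatrix}x^2+y^2&x\\x&1\end{pmatrix},\qquad \tau,x\in\R,\quad y>0 .
\end{equation}
The Riemannian volume is proportional to $y^{-2}d\tau\,dx\,dy$.
The function $\delta=\log\big(2\cosh\frac{\ell_1-\ell_2}2\big)$ is a convex distance function of two matrices, and
\begin{equation}
e^{\delta(B',B)}=\frac{\tr(B'^{-1}B)}{\sqrt{\det(B'^{-1}B)}}=\frac{(x-x')^2+y^2+y'^2}{yy'} .
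\end{equation}
For $\eta>0$, set $A_0=B(0,0,1/\eta)$ and $A_\pm=B(0,\pm1,\eta)$.
Let $u_\eta(s)$ be the volume of the set of $B$ satisfying
\begin{equation}
\delta(A_0,B)\le-2\log\eta-s,\qquad
\delta(A_+,B)+\delta(A_-,B)\le-4\log\eta,\qquad
|\log\det(A_0^{-1}B)|\le1 .
\end{equation}
All three left sides are convex distance functions, and the first and third confine $B$ to a compact set.
If Theorem~\ref{thm:prekopa} held on the real cone, then $u_\eta$ would be log-concave.

The third condition says $|\tau|\le1/2$.
With $y=\eta w$, the first two become
\begin{equation}
w\ge e^s(1+\eta^2x^2+\eta^4w^2),\qquad
w^2\ge\prod_\pm\big\{(x\mp1)^2+\eta^2(1+w^2)\big\}.
\end{equation}
As $\eta\downarrow0$, these sets increase to $\{w>\max(e^s,|x^2-1|)\}$.
By monotone convergence, $\eta\,u_\eta(s)$ tends to a constant multiple of
\begin{equation}
\Lambda(s)=\int_\R\frac{dx}{\max(e^s,|x^2-1|)} ,
\end{equation}
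so $\Lambda$ would be log-concave too.
For $s\ge0$, splitting the integral at $|x|=\sqrt{1+e^s}$ gives
\begin{equation}
e^{s/2}\Lambda(s)=2\sqrt{1+e^{-s}}+2e^{s/2}\operatorname{arsinh}(e^{-s/2}).
\end{equation}
This tends to $4$ as $s\to\infty$.
A log-concave function on $[0,\infty)$ with a finite positive limit is nondecreasing.
But the value at $s=0$ is $2\sqrt2+2\log(1+\sqrt2)>4.5$, a contradiction.
\end{proof}

Log-concavity also fails in the matrix arguments alone.
To see this, replace $s$ in the first condition by $\frac12\log\det(A_0^{-1}A')$, and move the new matrix along the geodesic $A'=e^sA_0$.

\section{Proof of Real Unbiasedness (Theorem \ref{thm:real})}\label{app:real}

\begin{proof}[Proof of Theorem \ref{thm:real}]
Let $m=n_1-1$, so that $W_j=n_1\widehat\Sigma_j$ is real Wishart with $m$ degrees of freedom.
Let $c_m$ be the critical value.
By affine invariance we may assume $\sum_j\Sigma_j^{-1}=JI$.
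Then
\begin{equation}
\Sigma_j^{-1}=I-2H_j/\sqrt m ,
\end{equation}
where $\bm H$ lies in the space $\mathcal E$ of $J$-tuples of real symmetric matrices with sum zero.
Put $Z_j=(W_j-mI)/\sqrt m$ and $\langle\bm H,\bm Z\rangle=\sum_j\tr(H_jZ_j)$.
The acceptance probability is
\begin{equation}\label{eq:tilt}
\beta_m(\bm H)=\frac{E_0\big[\one\{R_\Sigma\le c_m\}e^{\langle\bm H,\bm Z\rangle}\big]}{E_0\,e^{\langle\bm H,\bm Z\rangle}} .
\end{equation}
It is invariant under relabeling the groups, and $\bm 0$ is the only vector of $\mathcal E$ fixed by all relabelings.
So, for every $m$,
\begin{equation}\label{eq:critical}
\beta_m(\bm 0)=1-\alpha,\qquad\nabla\beta_m(\bm 0)=0 .
\end{equation}

\emph{Step 1: the limit.}
Under $P_0$, $\bm Z$ converges in law to a centered Gaussian tuple $\bm G$ with $\operatorname{Var}\langle\bm H,\bm G\rangle=2\|\bm H\|^2$.
Moreover $\sqrt m\,R_\Sigma=\rho(\bm Z)+o_p(1)$, where $\rho(\bm Z)=J^{-2}\sum_{j<k}\|Z_j-Z_k\|_F$.
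The distribution function of $\rho(\bm G)$ is continuous and strictly increasing on $[0,\infty)$, so $\sqrt m\,c_m$ converges to its $1-\alpha$ quantile $c$.

The denominator of \eqref{eq:tilt} equals $\prod_j\det(I-2H_j/\sqrt m)^{-m/2}e^{-\sqrt m\tr H_j}$, which tends to $e^{\|\bm H\|^2}$ locally uniformly.
Hence, on any bounded subset of the complexification of $\mathcal E$, the numerator and denominator are holomorphic and uniformly bounded for large $m$.
They converge pointwise by uniform integrability, so by Montel's theorem they converge locally uniformly with all derivatives.
Thus $\beta_m$ converges in $C^2$, on compact subsets of $\mathcal E$, to
\begin{equation}
\beta_\infty(\bm H)=P\big(\rho(\bm G+2\bm H)\le c\big).
\end{equation}

\emph{Step 2: bounded $\bm H$.}
The function $\rho$ is a seminorm, and it is a norm on $\mathcal E$.
By the Euclidean Pr\'ekopa theorem, $\beta_\infty$ is log-concave.
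It is also even and analytic, and it tends to zero at infinity.
So $\beta_\infty(\bm H)<1-\alpha$ for $\bm H\ne\bm 0$.

The second derivative of $\beta_\infty$ at $\bm 0$ in a direction $\bm H\ne\bm 0$ is $\operatorname{Cov}(q(\xi),\xi^2)$, where $\xi=\langle\bm H,\bm G\rangle$ and $q(x)=P(\rho(\bm G)\le c\mid\xi=x)$.
The function $q$ is even and log-concave, so it is nonincreasing in $|x|$.
It has compact support and positive mean, so the covariance is strictly negative.

It follows that the Hessian of $\beta_m$ is negative definite on a fixed ball around $\bm 0$ for all large $m$.
By \eqref{eq:critical}, $\beta_m<1-\alpha$ on that ball except at its center.
Outside the ball we use uniform convergence on compact sets.
We conclude that for each $L$ and all large $m$,
\begin{equation}\label{eq:near}
\beta_m(\bm H)<1-\alpha\quad\text{whenever}\quad0<\max_j\|H_j\|_{op}\le L .
\end{equation}

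\emph{Step 3: all alternatives.}
Let $D=\max_{j,k}d(\Sigma_j,\Sigma_k)>0$.
By the triangle inequality, acceptance implies
\begin{equation}
2\max_jd(W_j/m,\Sigma_j)\ge D-J^2c_m .
\end{equation}
The law of $\sqrt m\,d(W_j/m,\Sigma_j)$ does not depend on $\Sigma_j$ and is tight in $m$.
So there is an $L$ such that, for all large $m$, the acceptance probability is below $1-\alpha$ whenever $D>L/\sqrt m$.

Suppose instead that $D\le L/\sqrt m\le1$.
Averaging the inequalities $e^{-D}\Sigma_k^{-1}\preceq\Sigma_j^{-1}\preceq e^D\Sigma_k^{-1}$ over $k$ gives $\|\Sigma_j^{-1}-I\|_{op}\le e^D-1\le2D$.
Hence $\|H_j\|_{op}\le L$ for every $j$, and \eqref{eq:near} applies.
\end{proof}

\end{document}
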